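# Condition numbers and Lipschitz selections in convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Miglierina, Molho and Pini measure the conditioning of a convex multiobjective problem by the Lipschitz modulus $c$ of its weakly efficient set under tilt perturbations. We ask whether every solution of a well-conditioned problem can be continued as a single-valued Lipschitz function of the tilt. The answer is positive for all convex $C^{1,1}$ objectives, with no strong convexity or rank assumption. For $m$ objectives with $K$-Lipschitz gradients, an explicit barrier rule has Lipschitz constant $O(mK^3c^4)$, whatever the number of variables. The class $C^{1,1}$ is the exact threshold: the answer is negative for a problem that is $C^{1,\alpha}$ for every $\alpha<1$. Within $C^{1,1}$, the loss of a power of $Kc$ is unavoidable. For $C^2$ objectives with unique weights, the best constant is exactly $c$.

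**Key words.** Condition number; Lipschitz selection; tilt perturbation; central path; multiobjective optimization.

**Mathematics subject classification.** 90C29, 90C31, 49K40, 54C65.

## 1 Introduction

The condition number of a scalar optimization problem, in the sense of Zolezzi [14], is the Lipschitz modulus of the minimizer as a function of a linear perturbation, or tilt. Bianchi, Miglierina, Molho and Pini [3] extended this notion to convex $C^{1,1}$ multiobjective problems. Since solutions are no longer unique, their condition number is the Lipschitz modulus of a set-valued map.

A finite condition number guarantees that, after a small tilt, some new solution lies near the old one. It does not say that these solutions can be chosen consistently. A decision maker needs a rule that returns one solution for each tilt, passes through the solution currently in use, and depends on the tilt in a Lipschitz way. We ask whether such a rule exists, and whether the condition number controls its Lipschitz constant.

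The question does not arise for one convex objective, because a monotone map with the Aubin property is locally single-valued (Kenderov [10]; see also [5]). For general maps the answer is negative: the inverse of $z\mapsto z^2/|z|$ on $\mathbb C$ is Lipschitz and has no continuous selection near $0$.

The closest positive results known to us are of two kinds. For maps with convex values there are the Steiner selection [2, Ch. 9] and the continuous calm selections of Dontchev [4]. Efficient sets, however, are usually not convex. For strongly convex objectives, it is enough to fix the weights in a weighted sum. This device underlies the stability theorem of Lee, Kim, Lee and Yen [12] used in [3], and the parametrizations of Pareto sets in [8, 9]. But a well-conditioned problem need not have any strictly convex weighted sum, and all convex scalarizations through a given solution may be discontinuous (Example 3.1).

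Let $c$ be the condition number, $\ell$ the best Lipschitz constant of selections, and $K$ a Lipschitz constant of the gradients. Our main result is that every convex $C^{1,1}$ problem satisfies
$$c\le \ell\le C\,m\,(Kc)^3\,c,$$
where $C$ is an absolute constant. The selection is a point on the central path of a Chebyshev scalarization. The logarithmic barrier is classical [6]. The new point is that, when its parameter is tied to the residual of the optimality condition, metric regularity can replace strong convexity.

We then determine the role of smoothness. For $C^2$ objectives with unique weights, $\ell=c$. For $C^{1,1}$ objectives, $\ell/c$ can be unbounded in fixed dimensions. Just below $C^{1,1}$, it can happen that $c\le3$ and $\ell=+\infty$.

Section 2 fixes the notation. Sections 3 and 4 treat the pointwise and the global condition number, respectively. Section 5 deals with smoother and rougher objectives.

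## 2 Notations and preliminaries

Norms are Euclidean unless otherwise indicated, and $B(x,r)$ is a closed ball. We write $a\lesssim b$ or $a=O(b)$ for bounds that hold up to an absolute constant.

### 2.1 Tilted problems and their condition numbers

Throughout, $f=(f_1,\dots,f_m)$ has convex $C^1$ components on $B=B(0,r)\subset\mathbb R^n$. When $f\in C^{1,1}$, the number $K>0$ is a common Lipschitz constant of the gradients. Let $\Delta$ be the unit simplex of $\mathbb R^m$, and set
$$f_i^p=f_i-\langle p,\cdot\rangle,\qquad f_\lambda=\sum_i\lambda_if_i,\qquad f^p_\lambda=f_\lambda-\langle p,\cdot\rangle,\qquad H_f(x)=\{\nabla f_\lambda(x):\lambda\in\Delta\}.$$
The set $WE_f(p)$ of weakly efficient solutions consists of the $x\in B$ for which no $y\in B$ satisfies $f_i^p(y)<f_i^p(x)$ for all $i$.

As in [3], we assume $WE_f(0)\subset\operatorname{int}B$. The map $WE_f$ is upper semicontinuous with nonempty compact values. Hence, for small $p$,
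$$WE_f(p)=H_f^{-1}(p)\subset\operatorname{int}B.$$
Any $\lambda\in\Delta$ with $\nabla f_\lambda(x)=p$ is called a *weight* of $x\in WE_f(p)$. If $f\in C^{1,1}$, then $H_f$ is $K$-Lipschitz for the Hausdorff distance $d_H$.

Let $\bar x\in WE_f(0)$. The *pointwise condition number* $c(\bar x,f)$ is the infimum of the $k$ such that
$$WE_f(p)\cap V\subset WE_f(q)+k\|p-q\|B(0,1)\qquad(p,q\in U)$$
for some neighborhoods $U$ of $0$ and $V$ of $\bar x$. Equivalently [5, Section 3E], it is the infimum of the $k$ such that
$$d(x,WE_f(q))\le k\,d(q,H_f(x))\qquad\text{for all }(q,x)\text{ near }(0,\bar x).\tag{1}$$
The *global condition number* is
$$c^*(f)=\limsup_{p,q\to0,\ p\ne q}\frac{d_H(WE_f(p),WE_f(q))}{\|p-q\|}.$$
The covering argument of [3, Proposition 4.2], which uses only compactness and upper semicontinuity, gives $c^*(f)=\sup_{\bar x}c(\bar x,f)$.

We put
$$D_\lambda(x',x)=f_\lambda(x')-f_\lambda(x)-\langle\nabla f_\lambda(x),x'-x\rangle .$$
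This quantity is linear in $\lambda$ and nonnegative for $\lambda\geq0$. If $g$ is convex with 1-Lipschitz gradient on $B$, then
$$\langle\nabla g(w),x-y\rangle\le g(x)-g(y)+\tfrac12\|w-y\|^2\qquad(x,y,w\in B).\tag{2}$$
To see this, expand $g$ at $w$, bounding $g(x)$ from below and $g(y)$ from above.

### 2.2 The selection modulus

A *selection* is a function $s$ with $s(p)\in WE_f(p)$ on its domain.

**Definition 2.1.** The *selection modulus* $\ell(\bar x,f)$ is the infimum of the $k$ for which there are neighborhoods $U$ of $0$ and $V$ of $\bar x$ with the following property. For all $p_0\in U$ and $x_0\in WE_f(p_0)\cap V$, some $k$-Lipschitz selection $s$ on $U$ satisfies $s(p_0)=x_0$.

Clearly $c(\bar x,f)\le\ell(\bar x,f)$.

**Remark 2.2.** If $f\in C^{1,1}$, then either $\ell(\bar x,f)=0$ or $Kc(\bar x,f)\ge1$. Indeed, if $0\in\operatorname{int}H_f(\bar x)$, then $p\in H_f(x)$ for all $(p,x)$ near $(0,\bar x)$, and constant selections suffice. Otherwise, let $u$ be a unit outer normal to $H_f(\bar x)$ at $0$. For small $t>0$, every $x\in WE_f(tu)$ satisfies $t=d(tu,H_f(\bar x))\le K\|x-\bar x\|$.

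## 3 Lipschitz selections: the pointwise approach

We first show that the usual scalarizations do not answer the question.

**Example 3.1.** On a large disc in $\mathbb R^2$, let
$$F(x)=\tfrac12(x_1+x_2)^2+(\|x\|^2-1)_+^2,\qquad f=(F,\ F-x_1,\ F-x_2).$$
Near the origin, $WE_f(p)$ is the half-plane $x_1+x_2\ge\max\{p_1,p_2\}$. Thus $c(0,f)<+\infty$.

Let $\Psi:\mathbb R^3\to\mathbb R$ be convex and nondecreasing, with $\Psi(y+t(1,1,1))=\Psi(y)+t$. Weighted sums, the Chebyshev functions $\max_i(y_i-a_i)$ and their usual smoothings are of this kind. We have $\Psi\circ f^p=F+\psi-\langle p,\cdot\rangle$, where $\psi(x)=\Psi(0,-x_1,-x_2)$.

Suppose that $0$ minimizes $\Psi\circ f$. Since $\nabla F(0)=0$, it also minimizes $\psi$, so $\psi$ is constant on $\mathbb R^2_+$ by monotonicity. For $p=(t,t)$ with $t>0$ small, the whole segment $\{x\ge0:x_1+x_2=t\}$ then minimizes $\Psi\circ f^p$. The minimizer map is monotone in $p$, so none of its selections is continuous at these tilts.

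We therefore let the scalarization depend on the tilt. Let $f\in C^{1,1}$ and $c(\bar x,f)<+\infty$. Replacing $f$ by $f/K$ divides tilts by $K$ and multiplies the condition number by $K$. So we normalize $K=1$ for the construction, and fix $\kappa>\max\{1,c(\bar x,f)\}$.

For $(p,y)$ near $(0,\bar x)$, set
$$\omega=d(p,H_f(y)),\qquad \rho=\frac{\kappa\omega}{\sqrt m},\qquad \delta=\kappa^2\omega=\kappa\sqrt m\,\rho .$$

**Definition 3.2.** Let $\omega>0$. A pair $(x,\lambda)\in B\times\Delta$ with all $\lambda_i>0$ is *central* for $(p,y)$ if, for some $t\in\mathbb R$,
$$\nabla f_\lambda(x)=p,\qquad f_i^p(x)-f_i^p(y)+\sigma_i=t\quad(1\le i\le m),\qquad\text{where }\sigma_i=\rho^2/\lambda_i.\tag{3}$$

These are the optimality conditions of the convex problem
$$\min_{x,t}\ \Big\{t-\rho^2\sum_i\log\big(t-f_i^p(x)+f_i^p(y)\big)\Big\}.$$
To see that central pairs exist, consider the convex–concave function
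$$(x,\lambda)\mapsto f_\lambda^p(x)-f_\lambda^p(y)+\rho^2\sum_i\log\lambda_i .$$
Its maximizers in $\lambda$ stay away from the relative boundary of $\Delta$, uniformly in $x\in B$. The minimax theorem therefore gives a saddle point $(x,\lambda)$. The point $x$ minimizes $f^p_\lambda$, so it lies in $WE_f(p)\subset\operatorname{int}B$, and (3) follows.

The first lemma locates a central pair and shows that its weight dominates every approximate weight.

**Lemma 3.3.** *Let $(p,y)$ be sufficiently close to $(0,\bar x)$, with $\omega>0$, and let $(x,\lambda)$ be central. Then $\|x-y\|\le3\delta$. If $\nu\in\Delta$ and $\|\nabla f_\nu(x)-p\|\le14\delta$, then*
$$\sum_i\nu_i\sigma_i\lesssim\delta^2,\qquad \nu_i\lesssim m\kappa^2\lambda_i\quad(1\le i\le m).$$

*Proof.* Average (3) with the weights $\lambda_i$. Since $x$ minimizes $f_\lambda^p$, we get $t\le m\rho^2=\kappa^2\omega^2\le\delta^2$. In particular, $f_i^p(x)-f_i^p(y)\le\kappa^2\omega^2$ for all $i$.

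Suppose $x\neq y$ and let $u=(x-y)/\|x-y\|$. By (1) with $q=p+\omega u$, there are $w$ and $\mu\in\Delta$ with $\|w-y\|\le2\kappa\omega$ and $\nabla f_\mu^p(w)=\omega u$. Inequality (2) for $f_\mu^p$ gives $\omega\|x-y\|\le3\kappa^2\omega^2$, which is the first claim.

Next,
$$\sum_i\nu_i\sigma_i=t+f_\nu^p(y)-f_\nu^p(x)\le\delta^2+42\delta^2+\tfrac92\delta^2 .$$
The last claim follows because $\delta^2/\rho^2=m\kappa^2$. ∎

The second lemma is the substitute for strong convexity. In every direction, some approximate weight provides either slope or curvature.

**Lemma 3.4.** *Let $x\in WE_f(p)$ and $0<\|h\|\le\tau$, with $(p,x,\tau)$ sufficiently close to $(0,\bar x,0)$. There is $\nu\in\Delta$ with $\|\nabla f_\nu(x)-p\|\le2\tau$ such that*
$$\text{(a)}\quad\langle\nabla f_\nu(x)-p,h\rangle\ge\frac{\tau\|h\|}{4\kappa}\qquad\text{or}\qquad\text{(b)}\quad D_\nu(x+h,x)\ge\frac{\|h\|^2}{8\kappa^2}.$$

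*Proof.* Put $u=h/\|h\|$ and $\theta=1/(4\kappa)$. Let $q$ maximize $\langle\,\cdot-p,u\rangle-\theta\|\cdot-p\|$ on $H_f(x)$. The maximum is nonnegative because $p\in H_f(x)$. If $\|q-p\|\ge\tau$, the point of $[p,q]$ at distance $\tau$ from $p$ gives (a).

Suppose that $\|q-p\|<\tau$. Maximality and the triangle inequality yield
$$\langle q'-q,u\rangle\le\theta\|q'-q\|\qquad(q'\in H_f(x)).\tag{4}$$
Let $a=\|h\|/(2\kappa^2)$. By (1), there are $w$ and $\nu\in\Delta$ with $\|w-x\|\le\kappa a$ and $\nabla f_\nu(w)=q+au$. The point $q'=\nabla f_\nu(x)$ satisfies $\|q'-q\|\le2\kappa a\le\tau$, so $\|q'-p\|\le2\tau$. By (4),
$$\langle\nabla f_\nu(w)-q',u\rangle\ge a/2.$$
Inequality (2) for $f_\nu^{q'}$ now gives
$$D_\nu(x+h,x)\ge\tfrac12a\|h\|-\tfrac12\kappa^2a^2=\frac{\|h\|^2}{8\kappa^2}.\qquad∎$$

We state the main theorem without the normalization of $K$.

**Theorem 3.5.** *Let $f\in C^{1,1}$, $\bar x\in WE_f(0)$ and $\max\{1,Kc(\bar x,f)\}<\kappa<+\infty$. On a neighborhood of $(0,\bar x)$ there is a map $R$ such that*

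*(i) $R(p,y)\in WE_f(p)$, and $R(p,y)=y$ whenever $y\in WE_f(p)$;*

*(ii) $\|R(p',y')-R(p,y)\|\le Cm\kappa^4\big(K^{-1}\|p'-p\|+\|y'-y\|\big)$.*

*Here $C$ is an absolute constant. Consequently,*
$$c(\bar x,f)\le\ell(\bar x,f)\le Cm\,K^3c(\bar x,f)^4.\tag{5}$$

*Proof.* Take $K=1$. Fix $(p,y)$ near $(0,\bar x)$ with $\omega>0$, and a central pair $(x,\lambda)$. Let $(x',\lambda')$ be any central pair for $(p',y')$, and mark the associated quantities with primes. Put
$$\varepsilon=\|p'-p\|+\|y'-y\|,\qquad h=x'-x .$$
We first prove that $\|h\|\lesssim m\kappa^4\varepsilon$ for all $\varepsilon\ge0$ below a positive threshold that may depend on $(p,y)$.

Since $|\omega'-\omega|\le\varepsilon$, we have $|\rho'-\rho|\le\kappa\varepsilon/\sqrt m$. By Lemma 3.3, for small $\varepsilon$ we also have $\|h\|\le7\delta$ and $[y,y']\subset B(x,4\delta)$.

*Step 1: an energy inequality.* For $\nu\in\Delta$ let $g_\nu=f_\nu-f_\lambda$. Multiply the $i$-th scalar equation in (3) by $\nu_i-\lambda_i$ and sum, so that $t$ and the tilt disappear. Doing this for both central pairs and subtracting, we obtain
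$$g_\nu(x')-g_\nu(x)=g_\nu(y')-g_\nu(y)+\sum_i(\nu_i-\lambda_i)(\sigma_i-\sigma_i').\tag{6}$$
Define $a_i$, $b_i$ and $E\ge0$ by
$$a_i=\frac{\lambda_i'}{\lambda_i},\qquad b_i=\rho\sqrt{a_i}-\frac{\rho'}{\sqrt{a_i}},\qquad E^2=D_\lambda(x',x)+\sum_ib_i^2 .$$
Direct expansion and convexity give, respectively,
$$\sum_i(\lambda_i'-\lambda_i)(\sigma_i-\sigma_i')=\sum_ib_i^2-m(\rho'-\rho)^2,$$
$$g_{\lambda'}(x')-g_{\lambda'}(x)\le\langle p'-p,h\rangle-D_\lambda(x',x).$$
Moreover, $\|\nabla g_{\lambda'}(x)\|\le\|h\|+\varepsilon$, and $\nabla g_{\lambda'}$ is Lipschitz with constant $\|\lambda'-\lambda\|_1$. Hence (6) with $\nu=\lambda'$ implies
$$E^2\le2\kappa^2\varepsilon^2+2\varepsilon\|h\|+4\varepsilon\delta\|\lambda'-\lambda\|_1.\tag{7}$$

*Step 2: control of the weights.* By (7), $E\to0$ as $\varepsilon\to0$. Since $\rho'\to\rho>0$, this forces $a_i\to1$. We may thus assume that $E\le\delta$, and that $\rho'/\rho$ and all the $a_i$ lie in $[1/2,2]$. Put
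$$Z=\kappa\sqrt m\,E+\kappa^2\varepsilon .$$
From $\rho(a_i-1)=b_i\sqrt{a_i}+\rho'-\rho$ we get $\delta|a_i-1|\lesssim Z$. Also $\delta|\rho'/\rho-1|\le Z$. Since $\sigma_i'/\sigma_i=(\rho'/\rho)^2/a_i$, it follows that
$$\delta\|\lambda'-\lambda\|_1\lesssim Z,\qquad\delta|\sigma_i'-\sigma_i|\lesssim Z\sigma_i.\tag{8}$$
Then (7) gives $E^2\lesssim\varepsilon(\|h\|+Z)$, and therefore
$$Z^2\lesssim m\kappa^2\varepsilon\,(\|h\|+Z).\tag{9}$$

*Step 3: control of the solution.* We claim that $\|h\|\lesssim\kappa Z$. Assume $h\ne0$ and take $\nu$ from Lemma 3.4 with $\tau=7\delta$. In case (b), Lemma 3.3 gives
$$\|h\|^2\le8\kappa^2D_\nu(x',x)\lesssim m\kappa^4D_\lambda(x',x)\le\kappa^2Z^2 .$$
In case (a), convexity gives
$$\delta\|h\|/\kappa\lesssim f_\nu^p(x')-f_\nu^p(x)=g_\nu(x')-g_\nu(x)+D_\lambda(x',x).$$
On $[y,y']$ we have $\|\nabla g_\nu\|\le22\delta$. By (6), (8) and Lemma 3.3,
$$\delta\|h\|/\kappa\lesssim\delta\varepsilon+\frac Z\delta\sum_i(\nu_i+\lambda_i)\sigma_i+E^2\lesssim\delta Z .$$
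This proves the claim. Inserting it in (9) gives $Z\lesssim m\kappa^3\varepsilon$, and so $\|h\|\lesssim m\kappa^4\varepsilon$.

*Step 4: conclusion.* The case $\varepsilon=0$ shows that the point $x$ of a central pair is unique. Define $R(p,y)=x$ if $\omega>0$, and $R(p,y)=y$ if $\omega=0$. Then (i) holds.

At a point with $\omega=0$, Lemma 3.3 gives $\|R(p',y')-y\|\le\varepsilon+3\kappa^2\varepsilon$. Hence
$$\limsup_{(p',y')\to(p,y)}\frac{\|R(p',y')-R(p,y)\|}{\varepsilon}\le Cm\kappa^4$$
at every point of a convex neighborhood of $(0,\bar x)$. Applying this along segments proves (ii). Finally, (5) follows by using the selections $R(\cdot,x_0)$ and Remark 2.2. ∎

## 4 Lipschitz selections: the global approach

The map $R$ depends on $f$, $K$ and $\kappa$, but not on $\bar x$. This leads to a characterization of the globally well-conditioned problems, which form the class $W_1^*$ of [3].

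**Theorem 4.1.** *For $f\in C^{1,1}$ the following are equivalent.*

*(i) $c^*(f)<+\infty$.*

*(ii) Over some neighborhood of $0$, the graph of $WE_f$ is a union of graphs of selections with a common Lipschitz constant.*

*(iii) There are a neighborhood $U$ of $0$ and a Lipschitz map $\widetilde R:U\times B\to B$ such that each $\widetilde R(p,\cdot)$ is a retraction onto $WE_f(p)$.*

*When they hold, any constant larger than $CmK^3c^*(f)^4$ is admissible in (ii).*

*Proof.* The implications (iii)⇒(ii)⇒(i) are immediate. The last assertion follows from (5), a finite covering of $WE_f(0)$ and upper semicontinuity.

Assume (i) and fix $\kappa>\max\{1,Kc^*(f)\}$. Let $V_a$ be the closed $a$-neighborhood of $WE_f(0)$. The local maps of Theorem 3.5 agree on overlaps. By compactness they define a Lipschitz map $R$ on $U\times V_{2a}$, for a small ball $U$ and some $a>0$.

For $y\in B$, let $\pi_0(y)$ be the minimizer on $B$ of
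$$x\mapsto\max_i\big(f_i(x)-f_i(y)\big)+\epsilon\|x-y\|^2.$$
The map $\pi_0$ is continuous and fixes the points of $WE_f(0)$. By the optimality condition, $\pi_0(y)\in WE_f\big(2\epsilon(y-\pi_0(y))\big)$. Thus $\pi_0(B)\subset V_a$ when $\epsilon>0$ is small.

Choose a Lipschitz map $\pi_1$ within distance $a$ of $\pi_0$. Choose also a Lipschitz function $\chi:B\to[0,1]$ that equals $1$ near $WE_f(0)$ and vanishes where $\|\pi_0(y)-y\|\ge a$. Then $\pi=\chi\,\mathrm{id}+(1-\chi)\pi_1$ is Lipschitz, takes values in $V_{2a}$, and is the identity near $WE_f(0)$. After shrinking $U$, the map $\widetilde R(p,y)=R(p,\pi(y))$ satisfies (iii). ∎

In particular, any two solutions of a well-conditioned problem are joined by a path of solutions of length at most a constant times their distance, uniformly for small tilts.

## 5 The role of smoothness

### 5.1 Twice differentiable objectives

In this subsection $f\in C^{1,1}$ is of class $C^2$ near $\bar x$, and $c=c(\bar x,f)<+\infty$. Let $\Lambda$ be the set of weights of $\bar x$, and put
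$$A_\lambda=\nabla^2f_\lambda(\bar x),\qquad N=\{u:\langle\nabla f_i(\bar x),u\rangle\le0\ \text{ for all }i\}.$$
We need an auxiliary lemma, for which we claim no novelty. Its proof is the usual proof of Kirszbraun's theorem [11], carried out inside a convex set.

**Lemma 5.1.** *Let $S$ be a $k$-Lipschitz set-valued map between Euclidean spaces, with nonempty values and closed convex graph. Then every point of its graph lies on a $k$-Lipschitz selection.*

*Proof.* It suffices to extend a finite $k$-Lipschitz selection $q_j\mapsto z_j$ to one more point $q$. One can then run through a dense sequence and pass to the closure.

Let $z$ minimize $\max_j(\|z-z_j\|^2-k^2\|q-q_j\|^2)$ on $S(q)$. By the optimality condition, $z$ also minimizes $\sum_j\pi_j\|\cdot-z_j\|^2$ on $S(q)$, for a probability vector $\pi$ supported on the active indices. Set $\bar z=\sum\pi_jz_j$ and $\bar q=\sum\pi_jq_j$. The minimum value of the first problem equals
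$$d(\bar z,S(q))^2-k^2\|q-\bar q\|^2+\tfrac12\sum_{i,j}\pi_i\pi_j\big(\|z_i-z_j\|^2-k^2\|q_i-q_j\|^2\big).$$
This is nonpositive because $\bar z\in S(\bar q)$. ∎

**Proposition 5.2.** *Let $\gamma\geq0$. If $\|u\|\le\gamma\|A_\lambda u\|$ for all $u\in N$ and $\lambda\in\Lambda$, then $\ell(\bar x,f)\le\gamma$.*

*Proof.* Fix $k>k_1>\gamma$ and $\lambda\in\Lambda$. Let $P$ be the polyhedral cone generated by $\Delta-\lambda$, and let $G\nu=\sum_i\nu_i\nabla f_i(\bar x)$. The closed convex set $A_\lambda B(0,\gamma)+GP$ has support function $\gamma\|A_\lambda u\|$ on $N$ and $+\infty$ elsewhere. It therefore contains the unit ball.

So each $q$ can be written as $Lz:=A_\lambda\xi+G\nu$, with $z=(\xi,\nu)\in\mathbb R^n\times P$ and $\|\xi\|\le\gamma\|q\|$. Since $P$ is polyhedral, we may take $\|\nu\|$ bounded by a fixed multiple of $\|q\|$. Use the norm $\|z\|^2=\|\xi\|^2+\epsilon^2\|\nu\|^2$ with $\epsilon>0$ small. Then
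$$S(q)=\{z\in\mathbb R^n\times P:Lz=q\}$$
contains a point of norm at most $k_1\|q\|$. Because $S(q)+S(q'-q)\subset S(q')$, the map $S$ is $k_1$-Lipschitz.

Write $\nabla f_{\lambda+\nu}(\bar x+\xi)=Lz+\varphi(z)$, where $\varphi$ is $C^1$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Choose $\varrho>0$ so that, on $\|z\|\le\varrho$:

- $\nu\in P$ implies $\lambda+\nu\in\Delta$;
- $\varphi$ is $\eta$-Lipschitz, with $k_1\eta\le1/2$ and $k_1/(1-k_1\eta)\le k$.

Let $\bar x+\xi_0\in WE_f(p_0)$ have weight $\lambda+\nu_0$, where $z_0=(\xi_0,\nu_0)$ has norm at most $\varrho/2$. By Lemma 5.1, $S$ has a $k_1$-Lipschitz selection $\sigma$ with $\sigma(Lz_0)=z_0$. For $k_1\|p-p_0\|\le\varrho/4$, the map $z\mapsto\sigma(p-\varphi(z))$ is a contraction of $B(z_0,\varrho/2)$ into itself. Its fixed point $(\xi(p),\nu(p))$ is $k$-Lipschitz in $p$, equals $z_0$ at $p_0$, and satisfies $\bar x+\xi(p)\in WE_f(p)$.

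As $(p_0,x_0)\to(0,\bar x)$ in the graph of $WE_f$, the weights of $x_0$ approach the compact set $\Lambda$. A finite covering of $\Lambda$ completes the proof. ∎

**Lemma 5.3.** *Let $u\in N$ be a unit vector, and let $\mu(u)=\min_{\lambda\in\Lambda}\langle A_\lambda u,u\rangle$. Some $\nu\in\Lambda$ attains this minimum and satisfies $c\|A_\nu u\|\ge1$.*

*Proof.* Fix $k>c$ and $\theta>0$. For small $t>0$ put $y=\bar x-tu$, and let $q$ maximize $\langle\cdot,u\rangle-\theta\|\cdot\|$ on $H_f(y)$. Uniformly in $\lambda\in\Delta$,
$$\langle\nabla f_\lambda(y),u\rangle\le-t\langle A_\lambda u,u\rangle+o(t).$$
For $\lambda\in\Lambda$ equality holds, and $\|\nabla f_\lambda(y)\|\le Kt$. Hence
$$\langle q,u\rangle-\theta\|q\|\ge-t\mu(u)-\theta Kt-o(t).$$
It follows that $q\to0$ as $t\to0$. It also follows that every weight $\nu$ of $y\in WE_f(q)$ satisfies $\langle A_\nu u,u\rangle\le\mu(u)+\theta K+o(1)$.

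Keep $t$ fixed. For small $a>0$, (1) gives $w_a$ and $\nu_a$ with $\|w_a-y\|\le ka$ and $\nabla f_{\nu_a}(w_a)=q+au$. Inequality (4) holds on $H_f(y)$. Applying it to $\nabla f_{\nu_a}(y)$ and expanding the gradient at $y$, we find
$$a\le ka\|\nabla^2f_{\nu_a}(y)u\|+\theta(1+Kk)a+o(a).$$
A cluster point $\nu$ of $\nu_a$ as $a\to0$ is thus a weight of $y\in WE_f(q)$ with $k\|\nabla^2f_\nu(y)u\|\ge1-\theta(1+Kk)$. Now take cluster points as $t\to0$, $\theta\to0$ and $k\to c$, in this order. ∎

**Theorem 5.4.** *Under the assumptions of this subsection, $\ell(\bar x,f)\le Kc^2$. If $\bar x$ has a unique weight, or if $m=2$, then*
$$\ell(\bar x,f)=c(\bar x,f).$$

*Proof.* Let $u\in N$ be a unit vector and take $\nu$ from Lemma 5.3. Since $0\preceq A_\nu\preceq KI$, every $\lambda\in\Lambda$ satisfies
$$\|A_\lambda u\|\ge\langle A_\lambda u,u\rangle\ge\langle A_\nu u,u\rangle\ge\|A_\nu u\|^2/K\ge1/(Kc^2).$$
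So Proposition 5.2 applies with $\gamma=Kc^2$. If $\Lambda$ is a singleton, it applies with $\gamma=c$.

If $m=2$ and $\Lambda$ is not a singleton, both gradients vanish at $\bar x$, and $N=\mathbb R^n$. Choose $u$ minimizing $\mu$ on the unit sphere. Then $A_\lambda\succeq\mu(u)I$ for all $\lambda\in\Lambda$, and $A_\nu u=\mu(u)u$. Hence $c\mu(u)\ge1$, and $\gamma=c$ is again admissible. ∎

### 5.2 Less regular objectives

In the next theorem the gradients are affinely independent everywhere, so all weights are unique. The construction uses spirals in the manner of Nash [13] to force selections to follow the contact distribution $dz=w_1\,dw_2$. The obstruction is the one behind the absence of Lipschitz surfaces in the Heisenberg group [1]. For the use of Nash's method on sub-Riemannian spaces, see Le Donne [7].

**Theorem 5.5.** *Let $m=8$ and $n=13$. There are convex problems with $0\in WE_f(0)$ and $c^*(f)\le3$ of the following two kinds.*

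*(i) For each $M\ge1$, a problem of class $C^{1,1}$ with $K\lesssim M^3$, such that every selection with $s(0)=0$ that is $k$-Lipschitz near $0$, with $k\ge1$, satisfies $M\lesssim k^2$.*

*(ii) A problem of class $C^{1,\alpha}$ for every $\alpha<1$, such that no selection with $s(0)=0$ is Lipschitz near $0$.*

*Proof.* Write $x=(\xi,\eta)$, where
$$\xi=(w,v,z)\in\mathbb R^2\times\mathbb R^4\times\mathbb R,\qquad\eta=(\eta',\eta'')\in\mathbb R^2\times\mathbb R^4.$$

*Step 1: a spiral.* Fix $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(t-j)^2=1$. Fix a smooth $\beta:\mathbb R^2\to[0,1]$ that vanishes on $B(0,1)$ and equals $1$ outside $B(0,2)$. In $\mathbb C^2=\mathbb R^4$, let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$. For $M\ge1$ define
$$\Theta(w,z)=\frac{\beta(Mw)}M\sum_j\psi(Mw_1-j)\exp\big(\mathrm i(M^2z-jMw_2)\big)\,e_j .$$
At most two consecutive terms are nonzero at any point. Hence $\|\Theta\|=\beta(Mw)/M$ and $\|\partial_z\Theta\|=M\beta(Mw)$. For $|w_1|\le1$ we have $\|D\Theta\|\lesssim M$ and $\|D^2\Theta\|\lesssim M^3$.

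The derivatives $\partial_{w_1}\Theta$ and $(\partial_{w_2}+w_1\partial_z)\Theta$ are $O(1)$, because $|Mw_1-j|\le1$ in each nonzero term. Thus
$$D\Theta\,(\dot w,\dot z)=(\dot z-w_1\dot w_2)\,\partial_z\Theta+O(\|\dot w\|).\tag{10}$$

*Step 2: a convex block.* Let $\chi$ be a smooth function supported in the open unit ball of $\mathbb R^{13}$ and equal to $1$ near $B(0,1/2)$. Put
$$Q_M=C_0M^3\|\xi\|^2+\langle(w,v),\eta\rangle+\frac{\|\eta\|^2}{2M},\qquad W_M=a\,\chi(x)\langle\Theta(w,z),\eta''\rangle .$$
The function $W_M$ vanishes for $\|w\|\le1/M$. The $\xi\xi$, $\xi\eta$ and $\eta\eta$ blocks of its Hessian are $O(aM^3)$, $O(aM)$ and $O(a/M)$, respectively. So, for a small absolute constant $a>0$ and a large absolute constant $C_0$, the Hessians of $Q_M$ and $Q_M+W_M$ are at least $I/(2M)$.

Call a smooth function $F$ *admissible* at a point if, at that point, $\nabla^2F$ is positive definite and
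$$\|(D\nabla_\eta F)^{T}u\|\ge\tfrac12\qquad\text{for all unit vectors }u\in\mathbb R^6.$$
We claim that $Q_M+W_M$ is admissible everywhere if $a$ is small. This is clear outside the unit ball. Inside it, take the direction $\dot x$ with $(\dot w,\dot v)=u$, $\dot z=w_1\dot w_2$ and $\dot\eta=0$, which has norm at most $\sqrt2$. We have $\nabla_\eta W_M=aT(x)\Theta$, for a smooth matrix function $T$ independent of $M$. By (10),
$$D\nabla_\eta(Q_M+W_M)\,\dot x=u+O(a),$$
which proves the claim.

*Step 3: gluing.* Let $M_0=1$. For $l\ge1$, let $M_l=\min\{l,M\}$ in case (i) and $M_l=l$ in case (ii). Take a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For numbers $0<\epsilon_l\le M_l^{-3}$ to be chosen, set
$$t_0=1,\qquad r_l=e^{-1/\epsilon_l}t_{l-1},\qquad t_l=r_l/(2M_l).$$
Define $F(0)=0$, $F=Q_1$ for $\|x\|\ge1$, and
$$F=\begin{cases}Q_{M_l}+\vartheta\big(\epsilon_l\log(\|x\|/t_{l-1})\big)\,(Q_{M_{l-1}}-Q_{M_l}),&r_l\le\|x\|\le t_{l-1},\\[2pt] Q_{M_l}+r_l^2\,W_{M_l}(x/r_l),&t_l\le\|x\|\le r_l.\end{cases}$$
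In the first region, the Hessian is within $O(\epsilon_lM_l^3)$ of a convex combination of the Hessians of the two quadratic forms. So, if each $\epsilon_l$ is small enough, $F$ is smooth and admissible away from $0$.

For $t_l\le\|x\|\le t_{l-1}$ we have
$$\|\nabla^2F\|\lesssim M_l^3,\qquad |F|+\|\nabla F\|\lesssim M_l^32^{-l},\qquad l\le1+\log_2(1/\|x\|).$$
Therefore $F$ is $C^1$ and convex. In case (i), its gradient is Lipschitz with constant $O(M^3)$. In case (ii), $\|\nabla^2F(x)\|\lesssim\log^3(2/\|x\|)$ for $0<\|x\|\le1$. Integration along segments then shows that $\nabla F$ is locally Hölder with every exponent below $1$.

Let $\Phi=\nabla_\eta F$. We have $\|\Theta\|\le\|w\|$, and the differences $Q_{M_{l-1}}-Q_{M_l}$ are even in $\eta$. Together with $\epsilon_l\le M_l^{-3}$, this gives
$$\|\Phi(x)\|\lesssim\|x\|,\qquad\Phi(\xi,0)=(w,v)+O(a\|\xi\|).\tag{11}$$

*Step 4: the condition number.* Given $x$ and $q$, let $y$ minimize $3\|\Phi(y)-q\|+\|y-x\|$ on $\mathbb R^{13}$. If $\Phi(y)\ne q$, then $\|\Phi-q\|$ decreases from $y$ at rate at least $1/2$ in some direction. This follows from admissibility if $y\ne0$, and from (11) with $a$ small if $y=0$. It contradicts minimality, so $\Phi(y)=q$, and
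$$d(x,\Phi^{-1}(q))\le3\|\Phi(x)-q\|.\tag{12}$$

Let $\zeta_1,\dots,\zeta_8$ be the vertices of a simplex in $\mathbb R^7$ whose interior contains $-\nabla_\xi F(B(0,1))$. Set
$$f_i(x)=F(x)+\langle\zeta_i,\xi\rangle,$$
and take $r>1$ so large that the minimizers of all the $f_\lambda$ lie in $\operatorname{int}B$. For $x$ near $B(0,1)$ and small $p=(p_\xi,p_\eta)$,
$$x\in WE_f(p)\iff\Phi(x)=p_\eta .$$
Thus $0\in WE_f(0)$, and (12) gives $c(\bar x,f)\le3$ at solutions with $\|\bar x\|\le1$. Near any other solution, each $f_\lambda$ is quadratic with Hessian at least $I/2$, so fixing the weight gives $c(\bar x,f)\le2$. Hence $c^*(f)\le3$.

*Step 5: the obstruction.* Let $s$ be a $k$-Lipschitz selection near $0$, with $s(0)=0$ and $k\ge1$. Both assertions follow if we show that $M_l\lesssim k^2$ for all large $l$. Fix such an $l$ and write $M=M_l$. We may assume that $k/M$ is smaller than a suitable absolute constant, since otherwise there is nothing to prove.

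Let $q$ run at unit speed, counterclockwise, around the circle of radius $\varrho=1/(2k)$ centered at $0\in\mathbb R^2$. For the tilts with $p_\xi=0$ and $p_\eta=(r_lq,0)$, write
$$s(p)/r_l=(w,v,z,\eta',\eta'').$$
This is a closed curve in $B(0,1/2)$ with speed at most $k$. By (11), its distance from $0$ is at least a constant times $\varrho$, and hence exceeds $1/M$. So $s(p)$ lies in the $l$-th block, and $\Phi(s(p))=p_\eta$ reads
$$w+\eta'/M=q,\qquad v+\eta''/M+a\,\Theta(w,z)=0.$$

The first equation gives $\|w-q\|\le k\varrho/M$ and, almost everywhere, $\|\dot w-\dot q\|\le k/M$. Therefore $\|w\|\ge2/M$ along the curve, and
$$\oint w_1\,dw_2=\pi\varrho^2+O(\varrho^2k/M).$$
The second equation shows that $\Theta(w,z)$ moves with speed $O(k)$. Since $\|\partial_z\Theta\|=M$ along the curve, (10) yields $|\dot z-w_1\dot w_2|\lesssim k/M$ almost everywhere. But $\oint dz=0$, so
$$\Big|\oint w_1\,dw_2\Big|\lesssim\varrho k/M .$$
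Comparing the two estimates gives $\varrho\lesssim k/M$, that is, $M\lesssim k^2$. ∎

## 6 Conclusions

For convex $C^{1,1}$ objectives, the condition numbers of [3] are finite exactly when the solution map is locally a union of equi-Lipschitz functions. Such functions can be evaluated by solving one convex barrier problem. The equivalence fails in every class $C^{1,\alpha}$ with $\alpha<1$. For $C^2$ objectives with unique weights, it holds with equality of the moduli.

We have not determined the optimal form of (5). Theorems 3.5 and 5.5 show that, for fixed $m=8$, the worst ratio $\ell/c$ grows like a power of $Kc$ with exponent between $1/6$ and $3$. We do not know the exact exponent, nor whether the factor $m$ can be removed for $C^{1,1}$ objectives, as it can for $C^2$ objectives.
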